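\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\cB{\mathcal{B}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand\norm[1]{\|#1\|}
\newcommand\as{\alpha_*}

\begin{document}

\title{On gradient type projection methods for the optimal range of the tangential cone constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient type methods for nonlinear ill-posed problems are known to converge when the \emph{Tangential Cone Condition} (TCC) holds with a constant $\eta<1$. We analyze a family of projection methods that converges strongly in the closed range $\eta\le1$, and we prove that this range is maximal: for $\eta>1$ every algorithm needs, in the worst case, a number of evaluations exponential in the dimension.

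For $\eta=1$ we require the derivative to be H\"older continuous with an exponent above $\as\approx0.7229$, the root of $\alpha(1+2^{-1/\alpha})=1$. This exponent is sharp. For noisy data the methods are regularizing and stop after $O(\delta^{-2})$ steps. For $\eta<1$ they admit every discrepancy parameter $\tau>(1-\eta^2)^{-1/2}$, and this bound is sharp as well.

The main idea is that the TCC imposes a reverse H\"older inequality on the derivative along lines, which limits how fast the derivative can degenerate.
\end{abstract}

\section{Introduction}\label{sec:intro}

This article determines for which values of the tangential cone constant a nonlinear ill-posed equation can be solved by a gradient type method.

Let $X$, $Y$ be real Hilbert spaces and $F:D(F)\subset X\to Y$. The \emph{inverse problem} is to recover a solution of
\begin{equation}\label{eq:ip}
F(x)=y
\end{equation}
from data $y^\delta$ with $\norm{y^\delta-y}\le\delta$. The analysis of iterative regularization methods for \eqref{eq:ip} usually rests on the TCC, which is inequality \eqref{eq:tcc} below; see \cite{KNS08}.

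Hanke, Neubauer and Scherzer \cite{HNS95} proved convergence of the Landweber iteration for a cone constant $\eta<1/2$. Leit\~ao and Svaiter \cite{LS} reached $\eta<1$ by projecting onto half-spaces that separate the iterate from the solutions. Their Projected Landweber (PLW) step is proportional to $1-\eta$, and their discrepancy principle requires $\tau>(1+\eta)/(1-\eta)$. Both degenerate at $\eta=1$.

We use different half-spaces, and we anchor the projections at the initial guess. The results are the following, where $\alpha$ is the H\"older exponent of $F'$ and $q=1-\as/\alpha$.
\begin{itemize}
\item For exact data, the iterates converge strongly to the solution nearest to the initial guess if $\eta<1$, and also if $\eta=1$ and $\alpha>\as$. In particular, $\eta=1$ is admissible whenever $F'$ is Lipschitz. The basic method does not use the value of $\eta$ (Theorem~\ref{th:exact}).
\item For noisy data, $O(\delta^{-2})$ steps give a residual at most $\tau\delta$ for any $\tau>(1-\eta^2)^{-1/2}$ if $\eta<1$, and a residual $O(\delta^q)$ if $\eta=1$ and $\alpha>\as$. In both cases the stopped iterates converge strongly as $\delta\to0$. For $\eta$ slightly above $1$, $\alpha>\as$ and exact data, the residual $O((\eta^2-1)^{q/(2-2q)})$ is reached (Section~\ref{sec:noisy}).
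\item The bound $\eta\le1$, the exponent $\as$, the constant $(1-\eta^2)^{-1/2}$ and the exponents $q$ and $q/(2-2q)$ are all optimal among algorithms whose cost does not depend on the dimension. This includes randomized and Newton type algorithms (Theorem~\ref{th:lower}).
\item In $\R^n$, continuity of $F'$ suffices for a randomized cutting method to solve \eqref{eq:ip} to a given accuracy with $O(n\log n)$ evaluations when $\eta\le1$ (Theorem~\ref{th:finite}). For $\eta>1$, exponentially many are needed.
\end{itemize}

Besides \cite{LS}, the closest earlier work is that of Kindermann \cite{Kin17}. Under a sign condition that holds for $\eta=1$, he proves that the Landweber iterates have weakly convergent subsequences. Their limits are stationary points of the least squares functional if its gradient is weakly sequentially closed. His strong convergence theorem needs further conditions, which he derives from the TCC for $\eta<1$. The restrictions $\eta<1$ and $\tau>(1+\eta)/(1-\eta)$ are still present in recent work such as \cite{GLT26}.

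The anchoring is due to Haugazeau \cite{Hau68}; see also \cite{BC01,SS00}. It turns convergence of the residuals into convergence in norm. The difficulty at $\eta=1$ is to show that the residuals converge at all, because the TCC then no longer excludes stationary points that are not solutions.

Section~\ref{sec:prelim} contains the assumptions and the key estimate (Proposition~\ref{pr:nondeg}). Exact data are treated in Section~\ref{sec:exact} and noisy data in Section~\ref{sec:noisy}. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists what remains open.

\section{Main assumptions and preliminary results}\label{sec:prelim}

We write $B_\rho(x_0)$ for the open ball, $s_+:=\max\{s,0\}$, and
\[
F_\delta(x):=F(x)-y^\delta,\qquad g_\delta(x):=F'(x)^*F_\delta(x),
\]
where $\delta=0$ stands for exact data. Our standing assumptions are those of \cite{LS}, except that the size of $\eta$ is specified in each statement.
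\begin{description}
\item[A1] $F$ is continuous and Gateaux differentiable on $B_\rho(x_0)\subset D(F)$, and $\norm{F'(x)}\le C$ there, with $C>0$.
\item[A2] For some $\eta\ge0$ and all $x,\bar x\in B_\rho(x_0)$,
\begin{equation}\label{eq:tcc}
\norm{F(\bar x)-F(x)-F'(x)(\bar x-x)}\le\eta\,\norm{F(\bar x)-F(x)}.
\end{equation}
\item[A3] Equation \eqref{eq:ip} has a solution in $B_{\rho/2}(x_0)$.
\end{description}
The next assumption, with $0<\alpha\le1$ and $L>0$, is used only where it is mentioned.
\begin{description}
\item[A4$(\alpha)$] $\norm{F'(x)-F'(\bar x)}\le L\norm{x-\bar x}^\alpha$ for all $x,\bar x\in B_\rho(x_0)$. In this case we put $M:=L\rho^{1+\alpha}$.
\end{description}
By \textbf{A1}, $F$ is $C$-Lipschitz on $B_\rho(x_0)$. By \textbf{A2},
\begin{equation}\label{eq:two}
(1-\eta)\norm{F(\bar x)-F(x)}\le\norm{F'(x)(\bar x-x)}\le(1+\eta)\norm{F(\bar x)-F(x)}.
\end{equation}
The left inequality is void for $\eta\ge1$, and we have to replace it. We begin with a closedness property, known for $\eta<1$ (see \cite{LS16}), which in fact needs only the right inequality.

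\begin{proposition}\label{pr:closed}
Under \textbf{A1}--\textbf{A3}, the set $S:=F^{-1}(y)\cap B_\rho(x_0)$ is convex. If $z_j,\bar z\in B_\rho(x_0)$, $z_j\rightharpoonup\bar z$ and $F(z_j)\to y$, then $\bar z\in S$.
\end{proposition}

\begin{proof}
By \eqref{eq:two} and weak lower semicontinuity of the norm,
$\norm{F'(x)(\bar z-x)}\le(1+\eta)\norm{F_0(x)}$ for all $x\in B_\rho(x_0)$. Take $x^\star\in S$ and put $u(t):=F_0(x^\star+t(\bar z-x^\star))$. Then $u$ is Lipschitz, $u(0)=0$ and $(1-t)\norm{u'(t)}\le(1+\eta)\norm{u(t)}$. Gronwall's lemma gives $u=0$ on $[0,1)$, hence on $[0,1]$. So the segment from $x^\star$ to $\bar z$ lies in $S$. Convexity is the case of a constant sequence.
\end{proof}

Hence $S$ has a unique point $x^\dagger$ nearest to $x_0$, and $R:=\norm{x^\dagger-x_0}<\rho/2$. Let
\[
\cB:=\{x\in X \mid \inner{x-x_0}{x-x^\dagger}\le0\}
\]
be the closed ball with diameter $[x_0,x^\dagger]$. Every $x\in\cB$ satisfies
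\begin{equation}\label{eq:B}
\norm{x-x_0}\le R,\qquad\norm{x-x^\dagger}\le R,\qquad\norm{(2x-x^\dagger)-x_0}\le R.
\end{equation}

\begin{proposition}\label{pr:strong}
Under \textbf{A1}--\textbf{A3}, if $z_j\in\cB$ and $F(z_j)\to y$, then $\norm{z_j-x^\dagger}\to0$.
\end{proposition}

\begin{proof}
By the definition of $\cB$, $\norm{z_j-x^\dagger}^2\le\inner{x_0-x^\dagger}{z_j-x^\dagger}$. Each weak cluster point $\bar z$ of the bounded sequence $(z_j)$ lies in the convex set $S$, so $\inner{x_0-x^\dagger}{\bar z-x^\dagger}\le0$.
\end{proof}

The analysis is carried out in terms of
\[
m_\delta(x):=\inner{g_\delta(x)}{x-x^\dagger},\quad
b(x):=\norm{F'(x)(x-x^\dagger)},\quad
\gamma_\delta(x):=\norm{g_\delta(x)}/C .
\]

\begin{proposition}\label{pr:m}
Let \textbf{A1}--\textbf{A3} hold, $\delta\ge0$ and $x\in B_\rho(x_0)$. Then
\begin{equation}\label{eq:mb}
2m_\delta(x)\ge(1-\eta^2)\norm{F_0(x)}^2+b(x)^2-2\delta\,b(x).
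\end{equation}
If also $\norm{x-x^\dagger}\le R$, then
\begin{equation}\label{eq:mg}
2m_\delta(x)\ge(1-\eta^2)\norm{F_\delta(x)}^2-\delta^2+(\gamma_\delta(x)-\delta)_+^2 .
\end{equation}
\end{proposition}

\begin{proof}
Squaring \eqref{eq:tcc} with $\bar x=x^\dagger$, as in \cite[Lemma 2.7]{Kin17}, gives \eqref{eq:mb} for $\delta=0$. The general case follows from $|m_\delta(x)-m_0(x)|\le\delta\,b(x)$.

Write $r=F_\delta(x)$, $g=g_\delta(x)$, $\gamma=\gamma_\delta(x)$. For $z\in B_\rho(x_0)$ and $d=F(x)-F(z)$, the TCC yields
\begin{align}
2\inner{g}{x-z}&\ge2\inner{r}{d}-2\eta\norm r\norm d
\ge2\inner rd-\eta^2\norm r^2-\norm d^2\nonumber\\
&=(1-\eta^2)\norm r^2-\norm{F_\delta(z)}^2.\label{eq:master}
\end{align}
If $\gamma\le\delta$, take $z=x^\dagger$. Otherwise take $z=x^\dagger+s\,g/\norm g$ with $s=(\gamma-\delta)/C$. Since $\gamma\le\norm r\le CR+\delta$, we have $s\le R$, so $z\in B_\rho(x_0)$. Moreover $\norm{F_\delta(z)}\le\delta+Cs=\gamma$. Thus
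\[
2m_\delta(x)=2\inner g{x-z}+2s\norm g\ge(1-\eta^2)\norm r^2-\gamma^2+2\gamma(\gamma-\delta),
\]
which is \eqref{eq:mg}.
\end{proof}

It remains to bound $\norm{F_0(x)}$ in terms of $b(x)$. Suppose that $F'$ is continuous, and put $w(s):=\norm{F'(x+sh)h}$ along a segment in $B_\rho(x_0)$. By \eqref{eq:two},
\begin{equation}\label{eq:RH}
w(s)\le\frac{1+\eta}{|I|}\int_Iw\qquad\text{for every subinterval $I$ with endpoint $s$.}
\end{equation}
This is the reverse H\"older condition $RH_\infty$ of harmonic analysis \cite{CN95,Neu98}. For $\eta=1$ it allows $w$ to vanish linearly at an end of its interval. At an \emph{interior} point the order of vanishing must be smaller. Define $\as\in(0,1)$ and $\sigma$ by
\begin{equation}\label{eq:astar}
\sigma=2^{-1/\as},\qquad\as(1+\sigma)=1 .
\end{equation}
The root is unique by monotonicity; numerically $\as\approx0.7229$ and $\sigma\approx0.3833$.

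\begin{lemma}\label{lm:growth}
Let $w:[-1,1]\to[0,\infty)$ be continuous and satisfy \eqref{eq:RH}. Put $V(t):=\int_{-t}^tw$ and $\epsilon:=(\eta-1)_+$. Then
\[
V(1)\le2\,t^{-1-\as-2\epsilon}\,V(t),\qquad0<t\le1.
\]
\end{lemma}

\begin{proof}
Write $a=\as$. Apply \eqref{eq:RH} at $t$ with $I=[-\sigma t,t]$, and at $-t$ with $I=[-t,\sigma t]$. Both intervals have length $t/a$. Adding the two inequalities gives
\[
tV'(t)\le(2+\epsilon)\,a\,\big(V(t)+V(\sigma t)\big)\le2a\big(V(t)+V(\sigma t)\big)+2\epsilon V(t).
\]
By \eqref{eq:astar}, $2a\sigma^{1+a}=a\sigma=1-a$. Therefore $U(t):=t^{-1-a}V(t)$ satisfies
\[
tU'(t)\le(1-a)\big(U(\sigma t)-U(t)\big)+2\epsilon U(t).
\]
Consequently the function
\[
\Lambda(t):=U(t)+(1-a)\int_{\sigma t}^tU(s)\,\frac{ds}s
\]
obeys $t\Lambda'\le2\epsilon U\le2\epsilon\Lambda$, and so $V(1)\le\Lambda(1)\le t^{-2\epsilon}\Lambda(t)$. Finally, since $V$ is nondecreasing,
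\[
\Lambda(t)\le\Big(1+\frac{1-a}{1+a}\,(\sigma^{-1-a}-1)\Big)U(t)=\frac{4a}{1+a}\,U(t)\le2U(t).\qedhere
\]
\end{proof}

The next result is our substitute for the left inequality in \eqref{eq:two}.

\begin{proposition}\label{pr:nondeg}
Let \textbf{A1}--\textbf{A3} and \textbf{A4}$(\alpha)$ hold, and let $2x-x^\dagger\in B_\rho(x_0)$, which is the case for all $x\in\cB$. Then
\begin{equation}\label{eq:nondeg}
\norm{F_0(x)}\le4\,t^{-\as-2(\eta-1)_+}\big(b(x)+Mt^\alpha\big),\qquad0<t\le1.
\end{equation}
If $\eta\le1$ and $\alpha>\as$, then, with $q:=1-\as/\alpha$,
\begin{equation}\label{eq:Phi}
\norm{F_0(x)}\le\Phi(b(x)),\qquad\Phi(s):=8\max\{s,\,M^{1-q}s^q\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $h=x^\dagger-x$. Both points $x\pm h$ lie in $B_\rho(x_0)$, so $\norm h\le\rho$ and Lemma~\ref{lm:growth} applies to $w(s)=\norm{F'(x+sh)h}$. We have $\norm{F_0(x)}\le V(1)$. By \textbf{A4}$(\alpha)$, $V(t)\le2t\,(b(x)+Mt^\alpha)$. This proves \eqref{eq:nondeg}. For \eqref{eq:Phi}, take $t=\min\{1,(b(x)/M)^{1/\alpha}\}$ if $b(x)>0$, and let $t\to0$ if $b(x)=0$.
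\end{proof}

The last lemma is needed only for Theorem~\ref{th:finite}. It is a form of a known property of $RH_\infty$ weights (cf.\ \cite{Neu98}).

\begin{lemma}\label{lm:level}
Let $w:[0,T]\to[0,\infty)$ be continuous and satisfy \eqref{eq:RH} with $\eta=1$. For $0<\theta\le1/2$, the set $\{w<\theta\max w\}$ has measure at most $2\theta T$.
\end{lemma}

\begin{proof}
We may assume $\bar s:=\max w>0$. Let $\phi(s):=|\{w<s\}|$ and $Q(s):=\int_0^s\phi$. For $0<s\le\bar s$, each component of $\{w<s\}$ has an endpoint at which $w=s$. Summing \eqref{eq:RH} over the components gives
\[
s\phi(s)\le2\int_{\{w<s\}}w=2s\phi(s)-2Q(s).
\]
Hence $Q(s)/s^2$ is nondecreasing on $(0,\bar s]$ and $Q(\bar s)\le\bar sT/2$. It follows that $\theta\bar s\,\phi(\theta\bar s)\le Q(2\theta\bar s)\le2\theta^2\bar sT$.
\end{proof}

\section{A family of anchored projection Landweber methods}\label{sec:exact}

In this section the data are exact and $\eta\le1$. The family has one parameter $\bar\eta\in[\eta,1]$. For $x\in B_\rho(x_0)$ let
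\begin{align*}
p(x)&:=\tfrac12\big((1-\bar\eta^2)\norm{F_0(x)}^2+\gamma_0(x)^2\big),\\
H_x&:=\{z\in X\mid\inner{z-x}{g_0(x)}\le-p(x)\},\\
W_x&:=\{z\in X\mid\inner{z-x}{x_0-x}\le0\}.
\end{align*}
The half-spaces in \cite{LS} have $(1-\eta)\norm{F_0(x)}^2$ in place of $p(x)$. The term $\gamma_0(x)^2$ keeps the separation strict at $\bar\eta=1$, as long as $g_0(x)\ne0$. Separation inequalities with such a term occur as a hypothesis in the theory of Fej\'er processes \cite{VE09}. Here the inequality follows from the TCC.

\begin{lemma}[Separation]\label{lm:sep}
Let \textbf{A1}--\textbf{A3} hold with $\eta\le1$. If $\norm{x-x^\dagger}\le R$, then $x^\dagger\in H_x$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:mg} with $\delta=0$ gives $m_0(x)\ge p(x)$.
\end{proof}

With $P_K$ the orthogonal projection onto $K$, the iteration is
\begin{equation}\label{eq:it}
x_{k+1}:=P_{W_{x_k}\cap H_{x_k}}(x_0),\qquad k\ge0.
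\end{equation}
The \emph{basic method} is the choice $\bar\eta=1$, which requires no knowledge of $\eta$.

A step costs one Landweber direction $g=g_0(x_k)$ and a few inner products. Indeed, if $g=0$ then $x_{k+1}=x_k$. Otherwise $x_{k+1}=P_{H_{x_k}}(x_0)$ if this point lies in $W_{x_k}$, and $x_{k+1}=x_k-p(x_k)\,g_\perp/\norm{g_\perp}^2$ if it does not. Here $g_\perp$ is the component of $g$ orthogonal to $x_k-x_0$.

The following monotonicity property is the standard one for Haugazeau's scheme.

\begin{proposition}\label{pr:mon}
Let \textbf{A1}--\textbf{A3} hold, let $x\in\cB$, and let $H$ be a closed convex set containing $x^\dagger$. Then $x^+:=P_{W_x\cap H}(x_0)$ is well defined, $x^+\in\cB$, and
\[
\norm{x-x_0}^2+\norm{x^+-x}^2\le\norm{x^+-x_0}^2\le R^2 .
\]
\end{proposition}

\begin{proof}
The condition $x\in\cB$ means that $x^\dagger\in W_x$. So $x^\dagger\in W_x\cap H$, and the characterization of the projection gives $\inner{x^\dagger-x^+}{x_0-x^+}\le0$, that is, $x^+\in\cB$. The first inequality restates $x^+\in W_x$, and the second is \eqref{eq:B}.
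\end{proof}

We now state the two results of this section. The first is the main convergence theorem. The second shows that, in finite dimensions, randomization can replace H\"older continuity.

\begin{theorem}\label{th:exact}
Let \textbf{A1}--\textbf{A3} hold with $\eta\le1$, and let $\bar\eta\in[\eta,1]$. Then the sequence \eqref{eq:it} is well defined, stays in $\cB$, and satisfies
\begin{equation}\label{eq:sums}
\sum_{k=0}^\infty b(x_k)^4\le(2CR)^4,\qquad(1-\bar\eta^2)\sum_{k=0}^\infty\norm{F_0(x_k)}^2\le C^2R^2 .
\end{equation}

\noindent a) If $\eta<1$, then $x_k\to x^\dagger$ strongly.

\medskip\noindent b) If \textbf{A4}$(\alpha)$ holds with $\alpha>\as$, then $x_k\to x^\dagger$ strongly, also for $\eta=1$. Moreover, uniformly in $\eta\in[0,1]$,
\[
\min_{k<N}\norm{F_0(x_k)}\le\Phi\big(2CR\,N^{-1/4}\big),\qquad N\ge1.
\]
\end{theorem}

\begin{theorem}\label{th:finite}
Let $X=\R^n$, $n\ge2$, let \textbf{A1}--\textbf{A3} hold with $\eta\le1$, and let $F'$ be continuous. Put $K_0:=\overline{B_{\rho/2}(x_0)}$. Given $K_k$ with centroid $c_k$, draw $z_k$ uniformly from $c_k+\frac1n(K_k-c_k)$ and put
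\[
K_{k+1}:=\{x\in K_k\mid\inner{x-z_k}{g_0(z_k)}\le0\}.
\]
Then, for $N\ge1$ and $0<\nu<1$, with probability at least $1-\nu$,
\[
\min_{k<N}\norm{F_0(z_k)}\le2C\rho\,\big(2n^2N/\nu\big)^4\,e^{-N/(11n)} .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
We have $x_0\in\cB$. By \eqref{eq:B}, Lemma~\ref{lm:sep}, Proposition~\ref{pr:mon} and induction, all $x_k$ are well defined and lie in $\cB$, and the step lengths $d_k:=\norm{x_{k+1}-x_k}$ satisfy $\sum d_k^2\le R^2$.

Since $x_{k+1}\in H_{x_k}$, we have $p(x_k)\le C\gamma_0(x_k)\,d_k$. Also $p\ge\gamma_0^2/2$ and $p\ge\sqrt{1-\bar\eta^2}\,\norm{F_0}\,\gamma_0$. Hence
\[
\gamma_0(x_k)\le2Cd_k,\qquad\sqrt{1-\bar\eta^2}\,\norm{F_0(x_k)}\le Cd_k .
\]
(If $\gamma_0(x_k)=0$, then $p(x_k)=0$ and both left sides vanish.) By \eqref{eq:mb},
\[
b(x_k)^2\le2m_0(x_k)\le2CR\,\gamma_0(x_k)\le4C^2R\,d_k .
\]
Squaring and summing gives \eqref{eq:sums}. In particular, $b(x_k)\to0$ and $\min_{k<N}b(x_k)\le2CRN^{-1/4}$.

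In case a), \eqref{eq:two} gives $\norm{F_0(x_k)}\le b(x_k)/(1-\eta)$. In case b), \eqref{eq:Phi} gives $\norm{F_0(x_k)}\le\Phi(b(x_k))$, and the rate follows. In both cases $F(x_k)\to y$, and Proposition~\ref{pr:strong} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
By \eqref{eq:mb}, $m_0\ge b^2/2\ge0$, so every $K_k$ contains $x^\dagger$. Every $K_k$ has nonempty interior, because each cut passes through an interior point. Put $\zeta:=\nu/(2n^2N)$, and call $z$ \emph{bad} if $b(z)<\zeta^2\norm{F_0(z)}$. In the first two steps we fix $K=K_k$, $c=c_k$, $K'=c+\frac1n(K-c)$ and write $z=z_k$.

\medskip\noindent\textbf{Step I:} \emph{$z$ is bad with probability at most $\nu/N$.}
Write $z=x^\dagger+tu$ with $\norm u=1$ and $t>0$. Given $u$, the variable $t$ has density proportional to $t^{n-1}$ on an interval $[t_0,T]$.

If $z\in c+(\frac1n-\zeta)(K-c)$, then $(1-\zeta)z+\zeta x^\dagger\in K'$ by convexity, and so $t_0\le(1-\zeta)T$. Hence the directions $u$ with $t_0>(1-\zeta)T$ have probability at most $1-(1-n\zeta)^n\le n^2\zeta$.

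For the other directions the density of $t$ is at most $n/(\zeta T)$. Let $w(s)=\norm{F'(x^\dagger+su)u}$ on $[0,T]$. Then $b(z)=tw(t)$ and $\norm{F_0(z)}\le t\max w$, so a bad $z$ has $w(t)<\zeta^2\max w$. By Lemma~\ref{lm:level}, this has conditional probability at most $2n\zeta$. The total is at most $(n^2+2n)\zeta\le\nu/N$.

\medskip\noindent\textbf{Step II:} \emph{If $g=g_0(z)\ne0$, the cut removes at least $1/11$ of the volume.}
By Gr\"unbaum's theorem \cite{Gr60}, a half-space containing the centroid of a convex body contains at least $1/e$ of its volume. This applies to $K^+:=\{x\in K\mid\inner{x-c}g\ge0\}$. Write $z=(1-\frac1n)c+\frac1n\xi$ with $\xi\in K$. The set $(1-\frac1n)K^++\frac1n\xi$ lies in $\{x\in K\mid\inner{x-z}g\ge0\}$, and its relative volume is at least $(1-\frac1n)^n/e\ge1/(4e)>1/11$.

\medskip\noindent\textbf{Step III.}
With probability at least $1-\nu$, none of $z_0,\dots,z_{N-1}$ is bad. Suppose that this is so and that $\varepsilon:=\min_{k<N}\norm{F_0(z_k)}>0$. Then $m_0(z_k)\ge\frac12\zeta^4\norm{F_0(z_k)}^2>0$. Hence $g_0(z_k)\ne0$ and $m_0(z_k)\ge\vartheta\rho\norm{g_0(z_k)}$, where $\vartheta:=\zeta^4\varepsilon/(2C\rho)\le1$. Since $K_0$ has diameter $\rho$, it follows that $K_N\supset x^\dagger+\vartheta(K_0-x^\dagger)$. Comparing volumes with Step II gives $\vartheta^n\le e^{-N/11}$, which is the claim.
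\end{proof}

\begin{remark}
The scheme in Theorem~\ref{th:finite} is a randomized version of the classical center of gravity method (see \cite{NY83}), and only evaluations of $F$ and $g_0$ are counted. Cutting planes have been used for nonconvex problems in \cite{LV16}, where random sampling also appears, and in \cite{AFSZ25}.
\end{remark}

\begin{remark}\label{rm:lw}
Without the anchor, the basic method reads $x_{k+1}=P_{H_{x_k}}(x_k)=x_k-g_0(x_k)/(2C^2)$, which is the Landweber iteration. Proposition~\ref{pr:m} and induction give
\[
\norm{x_{k+1}-x^\dagger}^2\le\norm{x_k-x^\dagger}^2-b(x_k)^2/(4C^2).
\]
If $3R<\rho$, then \eqref{eq:Phi} applies to these iterates. So under the hypotheses of Theorem~\ref{th:exact}\,b) the Landweber residuals tend to zero as well.
\end{remark}

\section{Convergence analysis: noisy data}\label{sec:noisy}

Now let $\delta>0$. We choose $\tau>0$ and $\beta\in(0,1]$ such that one of the following conditions holds.
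\begin{description}
\item[T1] $(1-\eta^2)\tau^2\ge1+\beta$.
\item[T2] \textbf{A4}$(\alpha)$ holds, $\delta\le M$, $\tau\ge30\,(M/\delta)^{\as/\alpha}$ and $\eta^2\le1+\tau^{-2}$.
\end{description}
For $\eta<1$, every $\tau>(1-\eta^2)^{-1/2}$ satisfies \textbf{T1} with some $\beta$. Condition \textbf{T2} allows $\beta=1$, every $\eta\le1$, and some $\eta>1$. Define
\[
p_\delta(x):=\frac\beta6\big(\gamma_\delta(x)^2+\delta^2\big),\qquad
H_x^\delta:=\{z\in X\mid\inner{z-x}{g_\delta(x)}\le-p_\delta(x)\}.
\]

\begin{lemma}[Separation]\label{lm:sepd}
Let \textbf{A1}--\textbf{A3} and one of \textbf{T1}, \textbf{T2} hold. If $x\in\cB$ and $\norm{F_\delta(x)}>\tau\delta$, then $x^\dagger\in H_x^\delta$. In particular $g_\delta(x)\ne0$.
\end{lemma}

\begin{proof}
Write $m=m_\delta(x)$, $\gamma=\gamma_\delta(x)$, $b=b(x)$. We must show $\beta(\gamma^2+\delta^2)\le6m$. Note that
\begin{equation}\label{eq:el}
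\gamma^2+\delta^2\le2(\gamma-\delta)_+^2+3\delta^2 .
\end{equation}
Under \textbf{T1}, \eqref{eq:mg} gives $2m\ge\beta\delta^2+(\gamma-\delta)_+^2$, and the claim follows from \eqref{eq:el}.

Under \textbf{T2}, use \eqref{eq:nondeg} with $t=(\delta/M)^{1/\alpha}$. Here $1\le t^{-\as}\le\tau/30$, so $\tau\ge30$ and $t^{-1}\le\tau^2$. Since $2(\eta-1)_+\le\tau^{-2}$, we get $t^{-2(\eta-1)_+}\le\tau^{2/\tau^2}\le5/4$. Hence
\[
\max\{\norm{F_0(x)},\norm{F_\delta(x)}\}\le5t^{-\as}(b+\delta)+\delta\le\frac\tau5\,(b+\delta).
\]
As $\norm{F_\delta(x)}>\tau\delta$, this forces $\delta<b/4$. So both residuals are at most $\tau b/4$, and the first terms on the right of \eqref{eq:mb} and \eqref{eq:mg} are at least $-b^2/16$. These two inequalities now give
\[
2m\ge\tfrac7{16}b^2,\qquad(\gamma-\delta)_+^2\le2m+\tfrac18b^2 .
\]
By \eqref{eq:el}, $\gamma^2+\delta^2\le4m+\frac7{16}b^2\le6m$.
\end{proof}

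The iteration for noisy data, stopped by the discrepancy principle, is
\begin{gather}
x_0^\delta:=x_0,\qquad x_{k+1}^\delta:=P_{W_{x_k^\delta}\cap H^\delta_{x_k^\delta}}(x_0),\label{eq:itd}\\
k_*^\delta:=\min\{k\ge0\mid\norm{F_\delta(x_k^\delta)}\le\tau\delta\}.\nonumber
\end{gather}

\begin{theorem}\label{th:stop}
Let \textbf{A1}--\textbf{A3} and one of \textbf{T1}, \textbf{T2} hold. Then the iterates \eqref{eq:itd} are well defined and lie in $\cB$ for $k\le k_*^\delta$, and
\[
k_*^\delta\le\Big(\frac{3CR}{\beta\delta}\Big)^2 .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lm:sepd}, Proposition~\ref{pr:mon} and induction give the first statement, together with $\sum_{k<k_*^\delta}\norm{x_{k+1}^\delta-x_k^\delta}^2\le R^2$. Since $p_\delta\ge\beta\delta\gamma_\delta/3$, each of these steps has length at least $p_\delta(x_k^\delta)/\norm{g_\delta(x_k^\delta)}\ge\beta\delta/(3C)$.
\end{proof}

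The regularization property follows without a stability argument. In particular, the continuity of $F'$ assumed in \cite[Theorem 4.5]{LS} is not needed in case a) below.

\begin{theorem}\label{th:reg}
Let \textbf{A1}--\textbf{A3} hold, $0<\delta_j\to0$ and $\norm{y^{\delta_j}-y}\le\delta_j$. Assume one of the following.

\medskip\noindent a) $\eta<1$, $\tau>(1-\eta^2)^{-1/2}$ is fixed, and $\beta$ satisfies \textbf{T1}.

\medskip\noindent b) $\eta\le1$, \textbf{A4}$(\alpha)$ holds with $\alpha>\as$, $\delta_j\le M$, $\beta=1$ and $\tau=30\,(M/\delta_j)^{\as/\alpha}$.

\medskip\noindent Then the stopped iterates converge strongly to $x^\dagger$ as $j\to\infty$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:stop}, the stopped iterates $z_j$ lie in $\cB$ and satisfy $\norm{F_0(z_j)}\le\tau\delta_j+\delta_j$. This tends to zero; in case b) because $\tau\delta_j=30M^{1-q}\delta_j^q$ with $q>0$. Apply Proposition~\ref{pr:strong}.
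\end{proof}

\begin{remark}\label{rm:above}
Let the data be exact, let $1<\eta^2\le1+1/900$, and let \textbf{A4}$(\alpha)$ hold with $\alpha>\as$. Then \textbf{T2} holds for $\tau=(\eta^2-1)^{-1/2}$ and the artificial noise level $\delta=M(30/\tau)^{\alpha/\as}$. By Theorem~\ref{th:stop}, iteration \eqref{eq:itd} reaches a residual of at most
\[
\tau\delta=30^{\alpha/\as}M\,(\eta^2-1)^{q/(2-2q)} .
\]
\end{remark}

\section{Optimality of the results}\label{sec:lower}

\subsection{Description of the computational model}

Let $\mathcal P_n(\eta,\alpha,\delta)$ be the class of problems with $X=\R^n$, $Y=\R^n\times\R$, $x_0=0$ and $\rho=3$ that satisfy \textbf{A1}--\textbf{A3} and \textbf{A4}$(\alpha)$ with $C=L=1$, and have noise at most $\delta\ge0$.

An \emph{algorithm} knows these parameters and $y^\delta$. It chooses points $z_1,\dots,z_N\in B_3(0)$ adaptively, possibly at random, and after each choice it receives $F(z_i)$ and the whole operator $F'(z_i)$. Its output counts as one of the points.

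We say that the residual $\ell>0$ is \emph{out of reach} for $(\eta,\alpha,\delta)$ if there is $c>0$ with the following property. For all $n$, $N$ and every algorithm, there is a problem in $\mathcal P_n(\eta,\alpha,\delta)$ for which, with probability at least $1-2Ne^{-cn}$,
\[
\norm{F_\delta(z_i)}\ge\ell\quad\text{and}\quad\norm{z_i-x^\dagger}\ge3/4\qquad\text{for all }i\le N.
\]

\begin{theorem}\label{th:lower}
Let $0<\alpha\le1$ and $q:=(1-\as/\alpha)_+$.

\medskip\noindent a) If $0<\eta<1$ and $0<\tau<(1-\eta^2)^{-1/2}$, then $\tau\delta$ is out of reach for all sufficiently small $\delta>0$.

\medskip\noindent b) If $\eta=1$ and $0<\delta\le1/16$, then $2^{-7}\delta^q$ is out of reach. For $\alpha\le\as$ this level does not depend on $\delta$.

\medskip\noindent c) If $1<\eta\le\sqrt2$ and $\delta=0$, then $2^{-10}(\eta^2-1)^{q/(2-2q)}$ is out of reach.

\medskip\noindent d) If $\eta=1$, $\delta=0$ and $\alpha\le\as$, then for every deterministic algorithm with $N<n$ there is a problem in the class on which all its residuals are at least $1/12$.
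\end{theorem}

The classes grow with $\eta$, so c) also gives a positive lower bound for $\eta>\sqrt2$.

The proof hides the solution in a random direction, a classical device in complexity theory \cite{NY83}. Let $w\ge0$ be continuous and even, let $\psi(t):=\int_0^tw$, and let $\kappa,\lambda\ge0$. For a unit vector $v$ put
\begin{equation}\label{eq:Fv}
F_v(x):=\big(\kappa x-\lambda\psi(\inner xv)\,v,\ \psi(\inner xv)\big),\qquad y:=F_v(v).
\end{equation}
If $\kappa>0$, then $F_v$ is injective and $x^\dagger=v$.

Given $x$ and $\bar x$, let $t=\inner xv$ and $s=\inner{\bar x-x}v$. If $s=0$, the left side of \eqref{eq:tcc} vanishes. Otherwise let $w_I$ be the mean of $w$ over the interval $I$ between $t$ and $t+s$. The square of the left side of \eqref{eq:tcc} is $s^2(1+\lambda^2)(w(t)-w_I)^2$, while $\norm{F_v(\bar x)-F_v(x)}^2\ge s^2((\kappa-\lambda w_I)^2+w_I^2)$. So \textbf{A2} holds if
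\begin{equation}\label{eq:crit}
(1+\lambda^2)(w(t)-w_I)^2\le\eta^2\big((\kappa-\lambda w_I)^2+w_I^2\big)
\end{equation}
for all compact intervals $I$ and all $t\in I$.

\begin{lemma}\label{lm:hide}
Let $\kappa>0$, and let $w=0$ on $[-\mu,\mu]$ with $0<\mu\le1/4$. If the problems \eqref{eq:Fv} with data $y^\delta=(0,\ell)$, $\ell>0$, belong to $\mathcal P_n(\eta,\alpha,\delta)$ for all $n$ and $v$, then $\ell$ is out of reach, with $c=\mu^2/18$.
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm, and answer its queries with the map $x\mapsto(\kappa x,0)$. The resulting points $z_1,\dots,z_N$ do not depend on $v$. Draw $v$ uniformly from the sphere. For a unit vector $u$ and $s\ge0$, the cap $\{\inner uv\ge s\}$ has probability at most $e^{-ns^2/2}$ \cite{Tk12}. So with probability at least $1-2Ne^{-n\mu^2/18}$ we have $|\inner{z_i}v|<\mu$ for all $i$.

In that event $F_v$ coincides with $(\kappa x,0)$ near every $z_i$, and the run on $F_v$ produces the same points. They satisfy $\norm{F_v(z_i)-y^\delta}\ge\ell$ and $\norm{z_i-v}\ge1-\mu$. By Fubini's theorem, some fixed $v$ gives the same probability bound over the random choices of the algorithm.
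\end{proof}

\subsection{First example: a slowly varying profile}

\begin{proof}[Proof of Theorem~\ref{th:lower}\,a)]
Let $\kappa=\sqrt{1-\eta^2}$, $\lambda=0$ and $0<\epsilon\le\kappa/4$. Take a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Put
\[
w(t):=\eta\,\chi\big(1+\epsilon\log(|t|/\epsilon)\big),\qquad w(0):=0 .
\]
Then $w$ is smooth, vanishes for $|t|\le\mu:=\epsilon e^{-1/\epsilon}$, and equals $\eta$ for $|t|\ge\epsilon$.

We check \eqref{eq:crit}. If $w(t)\le w_I$, then, since $w_I\le\eta$,
\[
(w(t)-w_I)^2\le w_I^2=\eta^2w_I^2+\kappa^2w_I^2\le\eta^2(w_I^2+\kappa^2).
\]
If $w(t)>w_I$, let $T=\max_{s\in I}|s|$. For $s\in I$ we have $w(t)-w(s)\le w(T)-w(s)\le2\eta\epsilon\log(T/|s|)$. The mean of $\log(T/|s|)$ over $I$ is at most $1$ if $0\notin I$, and at most $2$ otherwise. So $w(t)-w_I\le4\eta\epsilon\le\eta\kappa$, and \eqref{eq:crit} holds again.

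Take $y^\delta=(0,\ell)$ with $\ell=1/\eta$. The noise $\delta_0$ satisfies $\delta_0^2=\kappa^2+(1/\eta-\psi(1))^2$. As $\epsilon\to0$ we have $\psi(1)\to\eta$, hence $\delta_0\to\kappa/\eta$ and $\ell/\delta_0\to1/\kappa>\tau$. Fix $\epsilon$ with $\ell>\tau\delta_0$. Now multiply $\kappa$, $w$ and $\ell$ by $\delta/\delta_0$. This preserves \eqref{eq:crit}, makes the noise equal to $\delta$, and gives \textbf{A1} and \textbf{A4}$(\alpha)$ with $C=L=1$ when $\delta$ is small. Lemma~\ref{lm:hide} applies.
\end{proof}

\subsection{Second example: the critical power profile}

The first statement below shows that the exponent $\as$ in Lemma~\ref{lm:growth} is sharp.

\begin{lemma}\label{lm:power}
Let $\omega(t):=\min\{|t|^{\as},\,2(|t|-1)_+\}$. For every compact interval $I$ and every $t\in I$,
\[
|t|^{\as}\le\frac2{|I|}\int_I|s|^{\as}\,ds\qquad\text{and}\qquad(\omega(t)-\omega_I)^2\le\omega_I^2+32 .
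\]
Moreover, $|\omega(t)-\omega(s)|\le3|t-s|^{\bar\alpha}$ for all $s,t\in\R$ and all $\bar\alpha\in[\as,1]$.
\end{lemma}

\begin{proof}
Write $a=\as$. By symmetry and scaling, it suffices to prove the first inequality for $t=1$ and $I=[-s,1]$ with $-1<s\le1$. For $s\le0$ the mean is at least $1/(1+a)\ge1/2$. For $s\ge0$ we need
\[
2(1+s^{1+a})-(1+a)(1+s)\ge0 .
\]
The left side is convex and has its minimum at $s=\sigma$, where it equals $1-a(1+\sigma)=0$.

The function $|t|^a-\omega(t)$ takes values in $[0,2]$ and vanishes for $|t|\ge2$. The second inequality reads $\omega(t)(\omega(t)-2\omega_I)\le32$. It is clear if $|t|\le4$, and it follows from the first if $I$ misses $[-2,2]$. In the remaining case $|I|\ge|t|/2$, so $\omega_I\ge|t|^a/2-16/|t|$ and the product is at most $32|t|^{a-1}\le32$.

Finally, $|\omega(t)-\omega(s)|\le\min\{2|t-s|,\ |t-s|^a+2\}\le3|t-s|^{\bar\alpha}$.
\end{proof}

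\begin{proof}[Proof of Theorem~\ref{th:lower}\,b)--d)]
Let $\bar\alpha=\max\{\alpha,\as\}$, so that $q=1-\as/\bar\alpha$. For $0<\mu\le1/4$ and $0\le\lambda<1$, take
\begin{equation}\label{eq:prof}
\kappa:=\mu^{\bar\alpha}/4,\qquad w(t):=\frac\kappa8\,\omega(t/\mu).
\end{equation}
Then $w=0$ on $[-\mu,\mu]$ and $|w(t)-w(s)|\le\frac3{32}|t-s|^{\bar\alpha}$. On $B_3(0)$ this gives
\[
\norm{F_v'(x)}\le\kappa+\sqrt2\,w(3)\le1,\qquad
\norm{F_v'(x)-F_v'(\bar x)}\le\tfrac{18\sqrt2}{32}\norm{x-\bar x}^\alpha .
\]
So \textbf{A1} and \textbf{A4}$(\alpha)$ hold with $C=L=1$. By Lemma~\ref{lm:power}, $(w(t)-w_I)^2\le w_I^2+\kappa^2/2$. Since $(\kappa-\lambda w_I)^2\ge\kappa^2/2-\lambda^2w_I^2$, condition \eqref{eq:crit} holds whenever
\begin{equation}\label{eq:lam}
\eta^2\ge(1+\lambda^2)/(1-\lambda^2).
\end{equation}
We also have
\begin{equation}\label{eq:psi}
\psi(1)\ge\tfrac12w(\tfrac12)\ge\tfrac1{32}\,\kappa\,\mu^{-\as}=2^{-7}\mu^{\bar\alpha-\as}.
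\end{equation}
In all three cases the data are $y^\delta=(0,\psi(1))$.

For b), take $\lambda=0$ and $\mu=(4\delta)^{1/\bar\alpha}\le1/4$. The noise equals $\kappa=\delta$, and \eqref{eq:psi} gives $\psi(1)\ge2^{-7}\delta^q$. Apply Lemma~\ref{lm:hide}.

For c), take $\mu^{\as}=\sqrt{\eta^2-1}/64$ and $\lambda=\kappa/\psi(1)$. Then $F_v(v)=y^\delta$, so the data are exact. By \eqref{eq:psi}, $\lambda\le32\mu^{\as}$. Hence $\lambda^2\le(\eta^2-1)/4\le(\eta^2-1)/(\eta^2+1)$, which gives \eqref{eq:lam}. Since $(\bar\alpha-\as)/\as=q/(1-q)\le\sigma<1/2$, \eqref{eq:psi} yields $\psi(1)\ge2^{-10}(\eta^2-1)^{q/(2-2q)}$. Apply Lemma~\ref{lm:hide} again.

For d), replace \eqref{eq:prof} by $\kappa=\lambda=0$ and $w(t)=|t|^{\as}/6$. The first inequality of Lemma~\ref{lm:power} gives \eqref{eq:crit} with $\eta=1$, and the problem lies in $\mathcal P_n(1,\alpha,0)$. Answer all queries with $F=0$ and $F'=0$, and then choose $v$ orthogonal to the $N<n$ query points. These answers are correct for $F_v$, and every residual equals $\psi(1)\ge1/12$.
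\end{proof}

\begin{remark}
In the examples for c) and d) one has $g_0(x_0)=0$ and $F(x_0)\ne y$. A method that steps along the Landweber direction therefore never leaves $x_0$, even for $n=1$.

Formula \eqref{eq:Fv} also makes sense in $X=\ell^2$, with $v\in\R^n\subset\ell^2$ for any $n$. There the same proofs show that no finite number of evaluations suffices for the whole class.
\end{remark}

\begin{remark}
The case $\eta=1$ cannot be reduced to $\eta<1$ by shrinking the ball. Let $\kappa_j$, $w_j$, $\psi_j$ be given by \eqref{eq:prof} with $\bar\alpha=1$ and $\mu=4^{-j}$. On $B_3(0)\subset\ell^2$ define
\[
F(\xi):=\big(\kappa_j\xi_j,\ \psi_j(\xi_j)\big)_{j\ge1}.
\]
Summing squares over $j$ shows that \textbf{A1}, \textbf{A4}$(1)$ and \textbf{A2} with $\eta=1$ hold. Each $F'(\xi)$ is compact, because $\kappa_j+w_j(3)\to0$.

Every ball in the domain contains, for some $s>0$ and all large $j$, a pair $\xi$, $\xi+se_j$ with $\xi_j=0$. For this pair, the ratio of the two norms in \eqref{eq:tcc} is $\psi_j(s)/(\kappa_j^2s^2+\psi_j(s)^2)^{1/2}$. It tends to $1$, since $\psi_j(s)/\kappa_j\to\infty$. Thus Theorems~\ref{th:exact} and~\ref{th:reg} cover this operator, although it satisfies the TCC with $\eta<1$ on no ball.
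\end{remark}

\section{Conclusions}\label{sec:concl}

Compared with the PLW method of \cite{LS}, the anchored methods have the following features:
\begin{itemize}
\item they converge strongly, and are regularizing, up to and including $\eta=1$, where they need the sharp condition $\alpha>\as$;
\item for $\eta<1$, the bound $(1+\eta)/(1-\eta)$ on the discrepancy parameter drops to $(1-\eta^2)^{-1/2}$; for the value $\eta=0.45$ used in the experiments of \cite{LS}, this is $1.12$ instead of $2.64$;
\item no algorithm with dimension-free cost admits a larger range of $\eta$, a smaller H\"older exponent at $\eta=1$, or a smaller threshold for $\tau$.
\end{itemize}

Some questions remain open. We do not know whether the unanchored iteration of Remark~\ref{rm:lw} converges in norm for $\eta=1$. The boundary value $\tau=(1-\eta^2)^{-1/2}$ is not covered. Our optimality statements concern the attainable residuals, and we do not claim that the iteration counts are optimal.

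\end{document}
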